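\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hD}{\widehat D}
\newcommand{\SQ}{\sqrt{\mathrm{LASSO}}}
\renewcommand{\hat}{\widehat}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Weak-Instrument Tests for Lasso First Stages]{Weak-Instrument Tests for Lasso First Stages in Gaussian Instrumental Variables Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large the first-stage $F$ statistic must be when LASSO has chosen the instruments on the same sample. The model has one endogenous variable, a fixed design and homoscedastic Gaussian errors. Suppose that LASSO or $\SQ$, at a nonrandom penalty level, selects $k$ linearly independent instruments. We show that the length of the fit and the instrumental variables score then have exactly the same conditional law as with $k$ instruments chosen in advance. This yields a weak-instrument test, with $F$ computed from the penalized fit. The probability that $\sqrt{kF}\geq 1.54k+8.7$ and the nominal 5\% $t$-test rejects the truth is at most $0.10+O(\sqrt{\log n/n})$. The bound needs no sparsity and is uniform in the number of candidate instruments, their correlations and the penalty level. Up to rounding, the coefficient of $k$ is the best possible. For Post-LASSO, no threshold on $F$ depending only on the numbers of selected and candidate instruments controls size. One additional check repairs this, for every selection rule that ignores the outcome. For LASSO we also give asymptotic thresholds under heteroscedastic Gaussian and sub-Gaussian errors, subject to boundedness and leverage conditions.
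\end{abstract}

\maketitle

\section{Introduction}

Applied work with many instrumental variables (IV) often lets LASSO decide which of them enter the first stage. Belloni, Chernozhukov and Hansen \cite{BCH} justified this practice in the Gaussian model, and \cite{BCCH} treated more general errors. The asymptotic normality results of these papers assume approximate sparsity, eigenvalue conditions on the design, and strong identification. Simulations show that the estimators can be badly biased in designs calibrated to real data \cite{AF}. A user therefore needs to know whether the reported $t$-test can be trusted in the sample at hand.

For instruments fixed in advance, this is decided by comparing the first-stage $F$ statistic with a critical value \cite{SS,SY,LMMP}. The many-instrument pretest of \cite{MS} also takes the list of instruments as given. Navjeevan \cite{Nav} points out that it is unclear how to pretest after LASSO. In his simulations the average $F$ on the selected instruments exceeds 10, while nominal 95\% intervals cover less than a third of the time. This paper supplies a valid test.

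Our setting is that of \cite{BCH}, written in vector form:
\begin{equation}\label{model}
y_1=\alpha y_2+\epsilon,\qquad y_2=D+v,\qquad
\begin{pmatrix}\epsilon_i\\ v_i\end{pmatrix}\sim
N\left(0,\begin{pmatrix}\sigma_\epsilon^2&\sigma_{\epsilon v}\\ \sigma_{\epsilon v}&\sigma_v^2\end{pmatrix}\right),
\end{equation}
independently over $i=1,\dots,n$. The covariance matrix is unknown and nonsingular, and $\rho=\sigma_{\epsilon v}/(\sigma_\epsilon\sigma_v)$. The optimal instrument $D\in\RR^n$ is an \emph{arbitrary} fixed vector. The candidate instruments are the columns $X_1,\dots,X_p$ of a fixed matrix $X$, scaled to unit length, and $p$ is unrestricted.\footnote{To allow for exogenous controls, multiply the data by a matrix whose rows are an orthonormal basis of the orthogonal complement of the controls. This gives (\ref{model}) exactly, with $n$ reduced by the rank of the controls.} Appendix A lists the remaining notation.

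Let $\hD=\hD(y_2)$ be a first-stage fit, and let $k$ be the rank of the instruments it uses. The IV estimator, its $t$ statistic at the true value, and the first-stage statistic are
\begin{equation}\label{stats}
\hat\alpha=\frac{\hD'y_1}{\hD'y_2},\qquad
t=\frac{(\hat\alpha-\alpha)\,\hD'y_2}{\hat\sigma_\epsilon\|\hD\|},\qquad
F=\frac{\|\hD\|^2}{k\,\hat\sigma_v^2}.
\end{equation}
Here $\hat\sigma_\epsilon^2=\|y_1-\hat\alpha y_2\|^2/n$ and $\hat\sigma_v^2=\|y_2\|^2/n$. We use this $\hat\sigma_v^2$ because overfitting cannot shrink it, and it is close to $\sigma_v^2$ when the instruments explain little of $y_2$. If $k=0$ we set $F=0$.

Our main result concerns LASSO and $\SQ$ with a nonrandom penalty level, where $\hD$ is the penalized fit itself. For an absolute constant $C$,
\begin{equation}\label{headline}
\Pp\Big(\sqrt{kF}\geq 1.54\,k+8.7\ \text{ and }\ |t|>1.96\Big)\leq 0.10+C\sqrt{\frac{\log n}{n}} .
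\end{equation}
This holds for every $p$, $X$, $D$, error covariance and penalty level. The threshold counts the instruments that were selected and does not involve the number that were examined. Its leading coefficient is sharp up to rounding, and it is the same as for two-stage least squares (2SLS) with $k$ instruments fixed in advance.

The reason is an exact distributional fact. If we stretch the LASSO fit and hold its residual fixed, the optimality conditions remain true. Selection therefore places no restriction on the length of the fit. Given the residual and the direction of the fit, that length has the same law as in ordinary least squares on $k$ regressors.

Our second result is that the usual way of reporting $F$, after refitting by least squares on the selected instruments (Post-LASSO), cannot be repaired by raising the threshold. For any function $c(k,p)$ there are models in which $F>c(k,p)$ and the $t$-test rejects the truth, both with probability arbitrarily close to one. A valid test also checks that the selection is unchanged when the fit is lengthened or shortened by up to four standard errors. With this check, (\ref{headline}) holds with $0.101$ in place of $0.10$ for any selection rule based on $(y_2,X)$, including cross-validation.

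Section 5 gives asymptotic versions for LASSO under heteroscedasticity, assuming bounded $D_i$, sub-Gaussian errors and small leverage. For Gaussian errors the requirement is $\|\hD\|\gg k$, again with no role for $p$. For general sub-Gaussian errors it is $\|\hD\|\gg k\log(p\vee n)$, and this cannot be weakened in general. When $\|\hD\|^2$ is of order $n$, the latter requirement is essentially the growth condition $s^2\log^2p=o(n)$ of \cite{BCH}, with the observed $k$ in place of the assumed sparsity $s$.

Several ingredients come from earlier work. The geometry of the LASSO fit is described in \cite{TT}, and the joint law of its coefficients and subgradient in \cite{Zhou}. Conditioning on a selected model is the method of \cite{LSST}. For least squares fits, the first part of our Theorem \ref{thm:law} is the truncated projection lemma of \cite{YBJL}. Conditional IV inference after an $F$ pretest is studied in \cite{BKT}, and Corollary \ref{cor}(iii) uses the conditioning argument of \cite{Moreira}. The recent paper \cite{MNS} studies the choice of dictionary and penalty for LASSO-based IV. To our knowledge, the untruncated law for IV with a penalized first stage, the resulting critical values, and the failure of all thresholds for Post-LASSO are new.

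\section{Properties of the IV Estimator with a Generic Selection-Based First Stage}

We begin with two conditions on the map $y\mapsto\hD(y)$. The first says that the procedure chooses a subspace, projects onto it, and then shrinks by an amount that does not depend on that projection.

\medskip
\textbf{Condition P.} \textit{There is a Borel map $\ell$ from $\RR^n$ to a countable set of labels. Each label $l$ carries a subspace $V_l$, with orthogonal projection $P_l$ and $M_l=I-P_l$, and a Borel map $g_l:V_l^\perp\to V_l$. Whenever $\ell(y)=l$,}
\[
\hD(y)=P_ly-g_l(M_ly)\qquad\text{\textit{and}}\qquad \hD(y)'y\geq\|\hD(y)\|^2 .
\]

We put $k=\dim V_{\ell(y_2)}$. The second condition says that rescaling the fit does not change the label.

\medskip
\textbf{Condition R.} \textit{For all $y$ and all $x>-1$, $\ \ell(y+x\hD(y))=\ell(y)$.}
\medskip

On $\{k\geq1\}$ we have $\hD\neq0$ almost surely. On this event define
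\[
r=y_2-\hD,\qquad u=\frac{\hD}{\|\hD\|},\qquad R=\frac{\|\hD\|}{\sigma_v},\qquad S=\frac{u'\epsilon}{\sigma_\epsilon}.
\]
Thus $R$ is the standardized length of the fit and $S$ is the IV score. They equal $\sqrt{kF}$ and $t$ when the estimated variances are replaced by the true ones. Let $\cF$ be the $\sigma$-field generated by $(\ell(y_2),r,u)$. The following quantities are $\cF$-measurable:
\[
m=\frac{u'(D-r)}{\sigma_v},\qquad h=\frac{u'r}{\sigma_v}\geq0,\qquad
\cR=\{x>0:\ \ell(r+\sigma_vxu)=\ell(y_2)\}.
\]

\begin{theorem}[Exact Conditional Law]\label{thm:law}
Assume (\ref{model}) and Condition P. On $\{k\geq1\}$, the conditional density of $R$ given $\cF$ is proportional to
\begin{equation}\label{density}
x^{k-1}\phi(x-m)\,1\{x\in\cR\}.
\end{equation}
Moreover, with $N$ standard normal and independent of $y_2$,
\begin{equation}\label{score}
S=\rho(R-m)+\sqrt{1-\rho^2}\,N,\qquad
\hat\alpha-\alpha=\frac{\sigma_\epsilon}{\sigma_v}\,\frac{S}{R+h}.
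\end{equation}
If Condition R also holds, then $\cR=(0,\infty)$.
\end{theorem}

2SLS with $k$ fixed instruments is the case of one label and $g=0$. Under Condition R, the pair $(R,S)$ thus has a conditional law from the same family as in that classical case. The design, the penalty and $D$ enter this law only through the observed $k$ and one scalar $m$.

\begin{corollary}[Bias and an Exact Pivot]\label{cor}
Assume (\ref{model}) and Conditions P and R.
\begin{itemize}
\item[(i)] On $\{k\geq2\}$, $\Ep[S\mid\cF]=\rho\,\Ep[(k-1)/R\mid\cF]$.
\item[(ii)] On $\{k\geq3\}$, $\Ep[\hat\alpha-\alpha\mid\cF]=\theta\,\sigma_{\epsilon v}/\sigma_v^2$, where $0\leq\theta\leq\Ep[k/R^2\mid\cF]$.
\item[(iii)] Let $a=\sigma_{\epsilon v}/(\sigma_\epsilon\|\hD\|)$. On $\{k\geq1\}$, given $\cF$, the variable
\[
U=\frac{\int_{-\infty}^0(1+ax)_+^{k-1}\phi(S+x)\,dx}{\int_{-\infty}^\infty(1+ax)_+^{k-1}\phi(S+x)\,dx}
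\]
is uniformly distributed on $(0,1)$.
\end{itemize}
\end{corollary}

Part (i) shows that the ratio $k/R$ governs the bias of the score in every design. Part (ii) is a finite-sample form of the rule that the relative bias is at most about $1/F$. When the reduced-form covariance is known, $U$ can be computed for each hypothesized $\alpha$ from a single first-stage fit. Inverting it gives an exact confidence set at any instrument strength.

We turn to the test, for which no covariance needs to be known. Fix a critical value $z>0$ and a tolerated size $\tau\in(2\Phi(-z),1/2)$. Define $b_1,b_2\in(0,z)$ and $q>0$ by
\[
\Phi(b_1-z)+\Phi(-b_1-z)=\tau,\qquad \Phi(b_2-z)+\Phi(-z)=\tau,\qquad \Phi(-q)=\tau,
\]
and put
\begin{equation}\label{ck}
c_k=\frac{k}{b_1}+\frac{z^2}{b_2}+q .
\end{equation}
For $z=1.96$ and $\tau=0.10$ we have $b_1\approx0.652$, $b_2\approx0.520$ and $q\approx1.282$, so $c_k\leq1.54k+8.7$. For procedures that violate Condition R we also use the \emph{margin}
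\[
\Delta=\hat\sigma_v^{-1}\sup\big\{a\in[0,\|\hD\|]:\ \ell(y_2+xu)=\ell(y_2)\text{ for almost all }|x|<a\big\}.
\]
It is the number of standard errors by which the fit can be lengthened or shortened without changing the selection.

\begin{theorem}[Generic Weak-Instrument Test]\label{thm:test}
Assume (\ref{model}), $n\geq3$ and Condition P.
\begin{itemize}
\item[(i)] If Condition R holds, then
\[
\Pp\big(\sqrt{kF}\geq c_k,\ |t|>z\big)\leq\tau+C\sqrt{\log n/n}.
\]
\item[(ii)] Whether or not Condition R holds, for every $d>q$,
\[
\Pp\big(\sqrt{kF}\geq c_k,\ \Delta\geq d,\ |t|>z\big)\leq\frac{\tau}{2\Phi(d-q)-1}+C\sqrt{\log n/n}.
\]
\end{itemize}
The constant $C$ depends only on $(z,\tau)$ in (i) and on $(z,\tau,d)$ in (ii).
\end{theorem}

Consider reporting the usual interval when the test in (i) is passed, and the whole line otherwise. This rule has coverage at least $1-\tau-o(1)$, uniformly over the model. In (ii), the choice $\tau=0.10$ and $d=4$ makes the leading term smaller than $0.101$. The standard error $\hat\sigma_\epsilon/\|\hD\|$ is at least as large as the one used in (\ref{stats}), so both bounds hold for it as well.

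\section{Examples of First Stages: LASSO and Related Methods}

\textbf{1. LASSO.} Here $\hD=X\hat\beta$, where $\hat\beta$ minimizes $\frac12\|y_2-X\beta\|^2+\lambda\|\beta\|_1$ for a nonrandom $\lambda$. The residual $r$ is the projection of $y_2$ onto the polyhedron $\{w:\|X'w\|_\infty\leq\lambda\}$; see \cite{TT}. We call $X_j$ \emph{selected} if $|X_j'r|=\lambda$. In our scaling, the penalty proposed in \cite{BCH} is $1.1\sigma_v$ times the $(1-1/p)$-quantile of $\|X'g\|_\infty$, with $g\sim N(0,I_n)$.

\textbf{2. Polyhedral penalties.} More generally, let $\hD$ be $y_2$ minus its projection onto a fixed polyhedron containing the origin. This covers LASSO with fixed unequal penalty loadings, fused LASSO, SLOPE, and least squares with sign restrictions.

\textbf{3. Square-root LASSO.} Here $\hat\beta$ minimizes $\|y_2-X\beta\|+\lambda\|\beta\|_1$, and $\lambda$ can be set without knowing $\sigma_v$ \cite{BCW}. We call $X_j$ selected if $|X_j'r|=\lambda\|r\|$. If every solution interpolates, or if $y_2$ lies in the span of the selected columns, we set $\hD=0$ and $k=0$. Outside a null set, this happens only when the columns in question span $\RR^n$.

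\textbf{4. Post-LASSO and other selection rules.} Post-LASSO and Post-$\SQ$ take $\hD=X\widetilde\beta$, the least squares fit on the selected columns. More generally, one may refit after any Borel selection rule, or use LASSO at a penalty level picked from a finite grid by any Borel rule. Such a rule may use $(y_2,X)$ and independent randomization, on which we condition, but it may not use $y_1$.

\begin{lemma}[Verification of the Conditions]\label{lem:ex}
Examples 1--3 satisfy Conditions P and R. For LASSO and $\SQ$, $k$ is the rank of the selected columns. The procedures in Example 4 satisfy Condition P. For Post-LASSO and Post-$\SQ$, if the selected columns are linearly independent, then almost surely
\begin{equation}\label{margin}
\Delta\geq\underline\Delta:=\sqrt{kF}\,\Big(1\wedge\min_{j\ \mathrm{selected}}|\hat\beta_j/\widetilde\beta_j|\Big).
\end{equation}
\end{lemma}

For LASSO and $\SQ$ with linearly independent selected columns, $k$ is almost surely the number of nonzero coefficients. The bound $\underline\Delta$ uses only the two coefficient vectors that Post-LASSO already computes, and it may replace $\Delta$ in Theorem \ref{thm:test}(ii).

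\section{Properties of Weak-Instrument Tests with LASSO-Based First Stages}

\subsection{The penalized fit}

The next theorem contains (\ref{headline}) and shows that its leading coefficient cannot be reduced.

\begin{theorem}[Threshold for LASSO and $\SQ$]\label{thm:lasso}
Assume (\ref{model}) and $n\geq3$.
\begin{itemize}
\item[(i)] If $\hD$ is the LASSO or $\SQ$ fit with a nonrandom penalty level, then for all $p$, $X$, $D$ and $\lambda$,
\[
\Pp\big(\sqrt{kF}\geq c_k,\ |t|>z\big)\leq\tau+C(z,\tau)\sqrt{\log n/n}.
\]
\item[(ii)] Let $b>b_1$ and $A\in\RR$, and let $\lambda_p\geq0$ be any sequence. There are models with $p\to\infty$ orthonormal instruments in which LASSO with penalty $\lambda_p$ gives
\[
\lim\Pp\big(\sqrt{kF}\geq k/b+A,\ |t|>z\big)>\tau .
\]
\end{itemize}
\end{theorem}

Taking $\lambda_p=0$ in (ii) shows that $1/b_1$ is also the sharp coefficient for 2SLS. The additive constant in (\ref{ck}) is not optimal, and this matters for small $k$. For $k=30$, rule (\ref{headline}) asks for $F\geq100.5$, and for $k=1$ it asks for $F\geq104.9$. The values tabulated in \cite{SY} for fixed instruments, under a somewhat different criterion, are $86.2$ and $16.4$.

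\subsection{The refitted first stage}

Refitting removes the shrinkage. It also makes the fit jump when an instrument enters, and a large $F$ then no longer rules out selection bias.

\begin{theorem}[Failure of $F$ Thresholds for Post-LASSO]\label{thm:post}
In (\ref{model}) fix $\sigma_\epsilon=\sigma_v=1$ and $\rho\neq0$, and let $\hD$ be the Post-LASSO fit.
\begin{itemize}
\item[(i)] Let $\lambda$ be any function of $X'X$ that is bounded away from zero, such as the penalty of \cite{BCH} for $p\geq2$. For every real-valued function $c(k,p)$ and every $z$,
\[
\sup_{n,\,p,\,X,\,D}\Pp\big(F>c(k,p),\ |t|>z\big)=1 .
\]
\item[(ii)] Let $\sqrt{2\log p}\leq\lambda_p\lesssim\sqrt{\log p}$ and $\eta_p\to0$. There are models with $p\to\infty$ orthonormal instruments in which $\Pp(\sqrt{kF}\geq\eta_p\,k\log p)\to1$ and $|t|\to_P\infty$.
\end{itemize}
Both statements remain true if $F$ is computed with the residual variance.
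\end{theorem}

Part (i) uses highly correlated instruments. Part (ii) shows that even in orthonormal designs, a threshold for $F$ alone must be larger than the one in Theorem \ref{thm:lasso} by a factor of order $\log^2p$. Theorem \ref{thm:test}(ii) with (\ref{margin}) gives a test that is valid in both cases.

\subsection{When the tests are passed}

The tests accept the first stage in the situations covered by the existing asymptotic theory.

\begin{theorem}[Power under Strong Identification]\label{thm:power}
Assume (\ref{model}) and Condition P, with $\sigma_v$ and $\|D\|^2/n$ bounded above and away from zero. If $\|\hD-D\|=o_P(\sqrt n)$ and $k=o_P(\sqrt n)$, then $\Pp(\sqrt{kF}\geq c_k)\to1$.

Suppose in addition that $\hD$ is the Post-LASSO or Post-$\SQ$ fit, that $p\to\infty$, that the selected columns are linearly independent with probability tending to one, and that $\|\widetilde\beta-\hat\beta\|_1\sqrt{\log p}=o_P(\sqrt n)$. Then $\underline\Delta\to_P\infty$.
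\end{theorem}

In our scaling, the rates collected in \cite{BCH} under its sparsity and eigenvalue conditions are $k\lesssim_Ps$, $\|\hD-D\|^2\lesssim_Ps\log p$ and $\|\widetilde\beta-\hat\beta\|_1\lesssim_Ps\sqrt{\log p}$. The rate hypotheses of Theorem \ref{thm:power} then follow from $s^2\log^2p=o(n)$.

\section{Heteroscedastic and Non-Gaussian Errors}

The exact law relies on homoscedastic Gaussian errors, but an asymptotic test does not. In this section we keep the two equations in (\ref{model}), with no controls, and replace the error assumption by the following.

\medskip
\textbf{Condition H.} \textit{The pairs $(\epsilon_i,v_i)$ are independent with mean zero. For a constant $K$, the variances of $\epsilon_i$ and $v_i$ are at least $1/K$, their sub-Gaussian norms are at most $K$, and $|D_i|\leq K$.}
\medskip

The heteroscedasticity-robust $t$ statistic is
\[
t_H=\frac{(\hat\alpha-\alpha)\,\hD'y_2}{\big(\sum_i\hD_i^2(y_{1i}-\hat\alpha y_{2i})^2\big)^{1/2}} .
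\]
Given sequences $C_n\to\infty$ and $L_n\geq1$, the test is passed on the observable event
\[
\mathcal A_n=\big\{k\geq1,\ \ \|\hD\|\geq C_nL_nk,\ \ \|u\|_\infty\leq1/C_n\big\}.
\]

\begin{theorem}[Thresholds under Heteroscedasticity]\label{thm:het}
Assume Condition H, and let $\hD$ be the LASSO fit with a nonrandom penalty. Let $p$, $X$, $D$ and $\lambda$ vary with $n$ in any way allowed by that condition.
\begin{itemize}
\item[(i)] If the pairs $(\epsilon_i,v_i)$ are Gaussian and $L_n=1$, then
\begin{equation}\label{hetsize}
\limsup_n\Pp(\mathcal A_n,\ |t_H|>z)\leq2\Phi(-z).
\end{equation}
The same holds if $\hD$ minimizes $\frac12\|y_2-w\|^2+\mathrm{pen}(w)$ over $w\in\RR^n$, for any nonrandom proper closed convex penalty minimized at zero, provided that $k$ is replaced by $1+\mathrm{div}\,\hD(y_2)$.
\item[(ii)] Without Gaussianity, (\ref{hetsize}) holds for LASSO with $L_n=\log(p\vee n)$.
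\item[(iii)] For every constant $C>0$ there is a sequence of models satisfying Condition H in which $\Pp(k\geq1,\ \|\hD\|\geq Ck\log(p\vee n))\to1$ and $\|u\|_\infty\to_P0$, but $\lim\Pp(|t_H|>z)>2\Phi(-z)$.
\end{itemize}
\end{theorem}

Part (i) covers ridge, elastic net and group LASSO. Parts (ii) and (iii) show that the logarithmic factor is the price of allowing general sub-Gaussian errors. Heteroscedasticity alone does not require it.

\appendix

\section{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\phi$ and $\Phi$ for the standard normal density and distribution function. We put $x_+=x\vee0$, with the convention $x_+^0=1\{x>0\}$. The entrywise product of two vectors is $a\circ b$. The relation $a\lesssim b$ means $a=O(b)$, and $a\lesssim_Pb$ means $a=O_P(b)$. In Appendices B--G we rescale so that $\sigma_\epsilon=\sigma_v=1$. We also take $\rho\geq0$, changing the sign of $y_1$ if necessary.

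Three standard facts are used.
\begin{itemize}
\item[(F1)] A density on $\RR$ of the form $\phi$ times a log-concave function is the law of $\psi(N)$, with $N$ standard normal and $\psi$ increasing and 1-Lipschitz \cite{Caf}.
\item[(F2)] If $Y$ is a 1-Lipschitz function of a standard normal vector and has median $\mu$, then $\Pp(Y>\mu+x)$ and $\Pp(Y<\mu-x)$ are at most $\Phi(-x)$ for $x\geq0$ \cite{Led}.
\item[(F3)] The smallest singular value of a $\nu\times2$ standard normal matrix, $\nu\geq2$, is below $\sqrt\nu-\sqrt2-x$ with probability at most $e^{-x^2/2}$ for $x\geq0$ \cite{DS}.
\end{itemize}

\section{Proof of Theorem \ref{thm:law} and Corollary \ref{cor}}

Step 1. Fix a label $l$ with $k=\dim V_l\geq1$. Outside a null set, each $y\in\RR^n$ has a unique representation
\[
y=w+g_l(w)+xu,\qquad w\in V_l^\perp,\quad x>0,\quad u\in V_l,\quad\|u\|=1 .
\]
By Fubini's theorem, translation in $V_l$ and polar coordinates, Lebesgue measure becomes $x^{k-1}dx\,du\,dw$. Here $du$ is surface measure, or counting measure if $k=1$. Put $r=w+g_l(w)$ and $m=u'(D-r)$. The density of $y_2$ at $y$ is proportional to
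\[
\exp(-\|r+xu-D\|^2/2)=\exp\{-(x-m)^2/2\}\,\exp\{(m^2-\|D-r\|^2)/2\},
\]
and the last factor does not involve $x$. The event $\{\ell(y)=l\}$ is $\{\ell(r+xu)=l\}$. On it, $x=R$, $r$ is the residual, and $w=M_lr$. This proves (\ref{density}). Under Condition R, the label of $y_2=r+Ru$ is shared by $r+xu$ for all $x>0$, so $\cR=(0,\infty)$.

Step 2. Write $\epsilon=\rho v+\sqrt{1-\rho^2}\,e$, with $e\sim N(0,I_n)$ independent of $y_2$. Then $N=u'e$ is standard normal given $y_2$. Also $u'v=u'(r+Ru-D)=R-m$ and $u'y_2=R+h$. This gives (\ref{score}).

Step 3. Now let $\cR=(0,\infty)$ and condition on $\cF$. Integration by parts gives
\begin{equation}\label{ibp}
\Ep[(R-m)G(R)]=\Ep[(k-1)G(R)/R+G'(R)]
\end{equation}
for smooth $G$ of polynomial growth, provided that $x^{k-1}G(x)\to0$ as $x\downarrow0$ and the terms are integrable. The choice $G=1$ gives part (i) of the corollary. The choice $G(x)=1/(x+h)$ gives
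\[
\theta=\Ep\Big[\frac{k-1}{R(R+h)}-\frac1{(R+h)^2}\Big],
\]
and part (ii) follows because $h\geq0$.

For part (iii), put $R_0=R-\rho S$. By (\ref{density}) and (\ref{score}), the density of $(R_0,S)$ at $(x_0,s)$ is proportional to
\[
(x_0+\rho s)_+^{k-1}\,\phi(s)\,\phi\big((x_0-m)/\sqrt{1-\rho^2}\big).
\]
Given $R_0$, the density of $S$ is therefore proportional to $(R_0+\rho s)_+^{k-1}\phi(s)$. Since $R_0+\rho(S+x)=R(1+ax)$, the variable $U$ is this conditional distribution function evaluated at $S$. Hence it is uniform. \qed

\section{Proof of Theorem \ref{thm:test}}

Put $\delta=4\sqrt{\log n/n}$. By enlarging $C$ we may assume that $\delta$ is smaller than any given positive constant that depends only on $(z,\tau,d)$. For fixed $(k,m)$, let $Q$ be the law of $(R,S)$ in Theorem \ref{thm:law} with $\cR=(0,\infty)$, and let $\bar R$ be the mean of $R$ under $Q$.

Step 1 (estimated variances). Let $M$ project onto an $(n-1)$-dimensional subspace orthogonal to $D$. For every $x$ we have $\|\epsilon-xy_2\|\geq\|M(\epsilon-xv)\|$, and also $\|y_2\|\geq\|Mv\|$. By (F3), with probability at least $1-n^{-1/2}$ we have $\hat\sigma_v\geq1-\delta$ and, for all $x$,
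\[
\|\epsilon-xy_2\|/\sqrt n\geq(1-\delta)(1-2\rho x+x^2)^{1/2}\geq(1-\delta)|1-\rho x| .
\]
Work on this event, and suppose that $\sqrt{kF}\geq c_k$ and $|t|>z$. Then $R\geq(1-\delta)c_k$. Since $t=S/\hat\sigma_\epsilon$, taking $x=S/(R+h)$ gives
\[
|S|>z_-\,|1-\rho S/(R+h)|,\qquad z_-:=(1-\delta)z .
\]
If $S<0$, this implies $S<-z_-$. If $S>0$, it implies $S>z_-(1-S/R)$, and hence
\[
S>\frac{z_-}{1+z_-/R}\geq z_--\frac{z_-^2}{R}\geq(1-\delta)\Big(z-\frac{z^2}{c_k}\Big).
\]
Define $\omega\in(0,1)$ by $k/(c_k-q)=\omega b_1$. By (\ref{ck}), $z^2/(c_k-q)=(1-\omega)b_2$. Put $z_+=(1-\delta)\{z-(1-\omega)b_2\}$. We have shown that the event
\[
\mathcal E=\{R\geq(1-\delta)c_k,\ \ S\notin[-z_-,z_+]\}
\]
occurs.

Step 2 (location and spread under $Q$). The function $x_+^{k-1}e^{mx}$ is log-concave. By (F1), $R=\psi(N_1)$, where $N_1$ is standard normal and $\psi$ is an increasing 1-Lipschitz bijection from $\RR$ onto $(0,\infty)$. By (\ref{score}), $S$ is a 1-Lipschitz function of $(N_1,N)$. So (F2) applies to both $R$ and $S$. We claim that their medians satisfy
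\begin{equation}\label{medians}
\mu_R\leq\bar R,\qquad 0\leq\mu_S\leq k/\bar R .
\end{equation}

The density of $R-m$ has a nondecreasing ratio to $\phi$, so $R-m$ is stochastically larger than a standard normal variable. Hence $\mu_S\geq0$ and $\bar b:=\bar R-m\geq0$. Taking $G(x)=x$ in (\ref{ibp}) gives
\[
k=\Ep[R(R-m)]=\mathrm{Var}(R)+\bar R\bar b,
\]
so $\bar b\leq k/\bar R$.

Let $f$ be the density of $R$, and put $f_0(x)=f(\bar R+x)-f(\bar R-x)$ for $x>0$. For $x<\bar R$,
\[
\log\frac{f(\bar R+x)}{f(\bar R-x)}=-2\bar bx+(k-1)\log\frac{\bar R+x}{\bar R-x},
\]
which is convex and vanishes at $0$. For $x>\bar R$ we have $f_0(x)>0$. Thus for some $x_0$ we have $f_0\leq0$ on $(0,x_0)$ and $f_0\geq0$ on $(x_0,\infty)$. Since $\int_0^\infty xf_0(x)dx=0$, we have $x_0>0$.

Let $H$ be bounded and odd, with $H(x)/x$ nonincreasing on $(0,\infty)$. Then
\[
\Ep H(R-\bar R)=\int_0^\infty\Big(\frac{H(x)}x-\frac{H(x_0)}{x_0}\Big)xf_0(x)\,dx\leq0 .
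\]
The choice $H=\mathrm{sign}$ gives $\mu_R\leq\bar R$. The choice $H(x)=\Phi(\rho x/\sqrt{1-\rho^2})-1/2$ gives $Q(S>\rho\bar b)\leq1/2$. This proves (\ref{medians}).

Step 3 (proof of (i)). We show that for all $(k,m)$,
\begin{equation}\label{QE}
Q(\mathcal E)\leq\tau+C\delta .
\end{equation}
If $\bar R\leq(1-\delta)(c_k-q)$, then (F2) and (\ref{medians}) give
\[
Q(R\geq(1-\delta)c_k)\leq\Phi(-(1-\delta)q)\leq\tau+C\delta .
\]
Otherwise $0\leq\mu_S\leq\omega b_1/(1-\delta)$. Since $b_1\vee b_2<z$, we have $\mu_S\leq z_+$ for small $\delta$. By (F2),
\[
Q(\mathcal E)\leq\Phi(\mu_S-z_+)+\Phi(-\mu_S-z_-).
\]
The right side is nondecreasing in $\mu_S\geq0$, because $z_+\leq z_-$. It is therefore at most $\Gamma(\omega b_1,(1-\omega)b_2)+C\delta$, where
\[
\Gamma(x_1,x_2)=\Phi(x_1+x_2-z)+\Phi(-x_1-z).
\]
The function $\Gamma$ is convex on $\{x_1,x_2\geq0,\ x_1+x_2\leq z\}$, and $\Gamma(b_1,0)=\Gamma(0,b_2)=\tau$. This proves (\ref{QE}). Part (i) follows from Step 1 and Theorem \ref{thm:law} by averaging over $\cF$.

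Step 4 (proof of (ii)). Condition on $\cF$. Let $\cR^\circ$ be the open set of points that have a neighborhood contained in $\cR$ up to a null set. Put $d_1=(1-\delta)d$. On the event of Step 1, $\Delta\geq d$ implies that $(R-d_1,R+d_1)$ lies in one of the countably many component intervals $I$ of $\cR^\circ$. Given $R\in I$, the law of $(R,S)$ is $Q(\cdot\mid R\in I)$. Write $I=\psi((a_1,a_2))$, allowing infinite endpoints. Since $\psi$ is 1-Lipschitz, it suffices to bound
\[
Q\big(\mathcal E,\ a_1+d_1\leq N_1\leq a_2-d_1\ \big|\ a_1<N_1<a_2\big).
\]

Let $x=d-q$. If $a_1\leq-x$ and $a_2\geq x$, then (\ref{QE}) bounds this probability by $(\tau+C\delta)/(2\Phi(x)-1)$. If $a_1>-x$, it is at most
\[
Q(N_1\geq a_1+d_1\mid N_1>a_1)=\frac{\Phi(-a_1-d_1)}{\Phi(-a_1)}
\leq\frac{\Phi(x-d_1)}{\Phi(x)}\leq\frac{\tau+C\delta}{\Phi(x)},
\]
by log-concavity of $\Phi$. The case $a_2<x$ is symmetric. Since $\Phi(x)\geq2\Phi(x)-1$, part (ii) follows. \qed

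\section{Proof of Lemma \ref{lem:ex}}

Step 1 (Examples 1 and 2). Let $r$ be the projection of $y$ onto the polyhedron. Take as label $l$ the set of constraints that are active at $r$, and let $V_l$ be the span of their normal vectors. The fit $\hD=y-r$ is a nonnegative combination of these normals, so it lies in $V_l$. The active equalities determine $P_lr$. Thus $\hD=P_ly-g_l$ with a constant $g_l$. The point $r$ is also the projection of $r+x\hD$ for every $x>0$, which is Condition R. Finally, $\hD'r\geq0$ because the polyhedron contains the origin.

Step 2 (Example 3). Suppose that a solution $\hat\beta$ has residual $r\neq0$, and put $\xi=r/\|r\|$. Optimality is equivalent to $\|X'\xi\|_\infty\leq\lambda$ together with $\xi'X\hat\beta=\lambda\|\hat\beta\|_1$. Take as label $l$ the selected set with the signs of $X_j'\xi$, and let $V_l$ be the span of the selected columns.

For any $\beta$,
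\[
\|y-X\beta\|+\lambda\|\beta\|_1\geq\xi'(y-X\beta)+\xi'X\beta=\xi'y,
\]
with equality at $\hat\beta$. Hence every solution has its fit in $V_l$ and its residual proportional to $\xi$. If $y\notin V_l$, the equation $M_ly=\|r\|M_l\xi$ fixes the residual, so the fit and the label are unique.

The label determines $P_l\xi$. So Condition P holds with
\[
g_l(w)=\|w\|\,(1-\|P_l\xi\|^2)^{-1/2}P_l\xi,
\]
and $\hD'r=\lambda\|r\|\|\hat\beta\|_1\geq0$. For the data $y+x\hD$ with $x>-1$, the vector $(1+x)\hat\beta$ has the same residual and satisfies the optimality conditions. This is Condition R. The excluded cases receive one further label, with $V_l=\{0\}$.

Step 3 (Example 4). For a refit, take $g_l=0$. For a penalty level chosen from a grid, append that level to the label of Step 1. For Post-LASSO and Post-$\SQ$, use the label of the penalized fit. If $|x|<\min_j|\hat\beta_j/\widetilde\beta_j|$, then $\hat\beta+x\widetilde\beta$ has the same signs as $\hat\beta$. For the data $y+xX\widetilde\beta$ it also has the same residual. It is therefore the penalized solution for these data, and the label is unchanged. This gives (\ref{margin}). \qed

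\section{Proof of Theorem \ref{thm:lasso}}

Part (i) combines Theorem \ref{thm:test}(i) with Lemma \ref{lem:ex}.

For part (ii), choose $b_0<b$ and $\rho<1$ with $\rho b_0>b_1$. Let $D=\sum_j(\lambda_p+\sqrt p/b_0)X_j$, and take $n$ so large that $\|D\|^2/n\to0$. Then $\hat\sigma_v\to_P1$. Put $\zeta_j=X_j'v$. LASSO is soft thresholding in this design. With probability tending to one, therefore, $k=p$ and $\hD=\sum_j(\sqrt p/b_0+\zeta_j)X_j$. It follows that $R=p/b_0+O_P(1)$ and
\[
u'v=R^{-1}\Big(\frac{\sqrt p}{b_0}\sum_j\zeta_j+\sum_j\zeta_j^2\Big)\to_dN(b_0,1).
\]
Hence $\hat\alpha-\alpha\to_P0$, $\hat\sigma_\epsilon\to_P1$ and $t\to_dN(\rho b_0,1)$. The event $\sqrt{kF}\geq k/b+A$ has probability tending to one, and $\rho b_0>b_1$ gives the claim. \qed

\section{Proof of Theorem \ref{thm:post}}

Step 1 (part (i)). Let $p=2J$. Take orthonormal vectors $a_1,\dots,a_J,e_1,\dots,e_J$, and for $\eta\in(0,1)$ set
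\[
X_j^\pm=\eta e_j\pm\sqrt{1-\eta^2}\,a_j,\qquad D=\frac\lambda\eta\sum_{j=1}^Je_j .
\]
The LASSO problem separates over the planes spanned by $(a_j,e_j)$. In the $j$th plane, its residual is the projection of the data onto the rhombus
\[
\{w:\ \eta|e_j'w|+\sqrt{1-\eta^2}\,|a_j'w|\leq\lambda\}.
\]
The component of $D$ in this plane is a vertex of the rhombus. Both columns are selected exactly when the projection is a vertex.

Let $v^{(j)}$ be the component of $v$ in the plane. The projection lies within $\|v^{(j)}\|$ of the vertex $(\lambda/\eta)e_j$, and the other vertices are at distance at least $\lambda/\eta$ from it. For small $\eta$, therefore, both columns are selected exactly when $v^{(j)}$ lies in the cone generated by $X_j^+$ and $X_j^-$, that is, when
\[
e_j'v\geq\eta(1-\eta^2)^{-1/2}|a_j'v| .
\]
In that case the refit in the plane is $(\lambda/\eta)e_j+v^{(j)}$. Otherwise its length is at most $\lambda+\|v^{(j)}\|$.

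Put $J_+=\{j:e_j'v>0\}$. As $\eta\to0$ we obtain $(\eta/\lambda)\hD\to\sum_{j\in J_+}e_j$ almost surely. On $\{J_+\neq\emptyset\}$ it follows that $R\to\infty$, $\hat\alpha-\alpha\to0$ and
\[
u'v\to W_J:=|J_+|^{-1/2}\sum_j(e_j'v)_+ .
\]

The law of $(k,R,S)$ does not depend on $n$. For fixed $J$ and $\eta$, letting $n\to\infty$ gives $\hat\sigma_v\to_P1$ and $|\hat\sigma_\epsilon-1|\leq|\hat\alpha-\alpha|+o_P(1)$. Now let $\eta\to0$. Since $k\leq2J$, the probability in the theorem tends to
\[
\Pp\big(J_+\neq\emptyset,\ |\rho W_J+\sqrt{1-\rho^2}N|>z\big).
\]
This tends to one as $J\to\infty$, because $W_J/\sqrt J\to_P\pi^{-1/2}$.

Step 2 (part (ii)). We may assume that $\eta_p\geq1/\log p$. Define $x_p$ by $(p-1)\Phi(-x_p)=\sqrt p$, so that $x_p/\sqrt{\log p}\to1$. Set
\[
D=B_pX_1+(\lambda_p-x_p)\sum_{j\geq2}X_j,\qquad B_p=2\eta_p\sqrt p\,\log p,
\]
and take $n$ so large that $\|D\|^2/n\to0$. Put $\zeta_j=X_j'v$. For large $p$ we have $2\lambda_p-x_p\geq1.8\sqrt{\log p}$. So, with probability tending to one, the selected columns are $X_1$ and those with $\zeta_j>x_p$. Thus $k/\sqrt p\to_P1$.

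For the selected $j\geq2$, the refitted coefficients are at least $\lambda_p$ and are uniformly $O_P(\sqrt{\log p})$. Since $B_p\geq2\sqrt p$, we get $R/B_p\to_P1$. This gives the claim about $F$. Moreover,
\[
u'v\geq O_P(1)+(k-1)\lambda_px_p/R\to_P\infty,
\]
while $u'v=O_P(\log p)=o_P(R)$. Hence $\hat\sigma_\epsilon\to_P1$ and $|t|\to_P\infty$.

In both constructions $p/n\to0$ and $\|D\|^2/n\to0$, so the first-stage residual variance also tends to one. This proves the last sentence of the theorem. \qed

\section{Proof of Theorem \ref{thm:power}}

The assumptions keep $kF/n$ bounded away from zero in probability, while $c_k=o_P(\sqrt n)$. This gives the first claim.

For the second, condition on the label $l$ and on $M_ly_2$, and suppose that the selected columns are linearly independent. Let $s_j$ be the signs recorded in the label. The vector $\gamma=\widetilde\beta-\hat\beta$ is now fixed, since $X\gamma=g_l(M_ly_2)$, where $g_l$ belongs to the penalized fit. By the optimality conditions in Appendix D, $X\hat\beta$ is a Gaussian vector in $V_l$ with identity covariance, restricted to the cone where all $s_j\hat\beta_j\geq0$.

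Condition also on all coefficients except the $j$th. Since $\|X_j\|=1$, the variable $|\hat\beta_j|$ is $N(m_j,1)$ truncated to $(0,\infty)$, where $m_j=|\hat\beta_j|-s_jX_j'v$ is determined by the conditioning. Put $\Lambda=2\sqrt{\log p}$. If $\|X'v\|_\infty\leq\Lambda$, then $m_j\geq-\Lambda$, and for such $m_j$ the truncated density is at most $1+\Lambda$. A union bound over the selected columns gives, for $\eta>0$,
\[
\Pp\big(|\hat\beta_j|\leq\eta|\gamma_j|\text{ for some selected }j,\ \|X'v\|_\infty\leq\Lambda\ \big|\ l,M_ly_2\big)\leq\eta(1+\Lambda)\|\gamma\|_1 .
\]

Choose $\eta=\eta_n$ with $\eta\sqrt n\to\infty$ and $\eta\Lambda\|\gamma\|_1\to_P0$. Since $\Pp(\|X'v\|_\infty>\Lambda)\to0$, with probability tending to one all the ratios $|\hat\beta_j/\widetilde\beta_j|$ are at least $\eta/(1+\eta)$. Hence $\underline\Delta\to_P\infty$. \qed

\section{Proof of Theorem \ref{thm:het}}

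For any of the convex penalties in the theorem, $\hD(\cdot)$ is a proximal map with $\hD(0)=0$. It satisfies
\begin{equation}\label{firm}
\|\hD(y)-\hD(y^*)\|^2\leq(y-y^*)'(\hD(y)-\hD(y^*)).
\end{equation}
Its Jacobian $\mathsf J$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. For LASSO, $\mathsf J=P_l$ almost everywhere. So $\mathrm{tr}\,\mathsf J\leq k$ in all the cases considered. Taking $y^*=0$ in (\ref{firm}) gives $u'y_2\geq\|\hD\|$.

Step 1 (a deviation bound for Gaussian errors). This step is an exponential form of Stein's identity; see \cite{BZ} for related variance bounds. Write $\epsilon=Ag$ and $v=Bg$, with $g\sim N(0,I_{2n})$ and $\|A\|,\|B\|\leq K_1$, where $K_1$ depends only on $K$. Fix $w\in\RR^n$ and $H\in\{A,-A,B\}$, and put $\kappa=1/(2K_1^2)$. The map
\[
\Psi(g)=g-\kappa H'\{\hD(D+Bg)-w\}
\]
is the identity minus a $\frac12$-Lipschitz map, so it is injective.

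The matrix $\kappa H'\mathsf JB$ has operator norm at most $1/2$ and nuclear norm at most $k/2$. Since $1-x\geq e^{-2x}$ on $[0,1/2]$, we get $|\det\nabla\Psi|\geq e^{-k}$. Changing variables by $\Psi$ in the integral of the standard normal density therefore gives
\[
\Ep\exp\big\{\kappa(Hg)'(\hD-w)-\kappa^2K_1^2\|\hD-w\|^2/2-k\big\}\leq1 .
\]
By Markov's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{dev}
(Hg)'(\hD-w)\leq\tfrac14\|\hD-w\|^2+2K_1^2(k+x).
\end{equation}

Step 2 (comparison with an independent sample). Let stars denote an independent copy of the sample. We claim that, for a constant $C$ and with probability tending to one,
\begin{equation}\label{copy}
\|\hD-\hD^*\|^2+|\epsilon'(\hD-\hD^*)|\leq C\{L_n(k+k^*)+\sqrt{C_n}\}.
\end{equation}

In case (i), apply (\ref{dev}) with $x=\sqrt{C_n}$ and $H=B$ to each sample, taking $w$ to be the fit from the other. Adding the two inequalities and using (\ref{firm}) gives
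\[
\|\hD-\hD^*\|^2\leq4K_1^2(k+k^*+2x).
\]
Then (\ref{dev}) with $H=\pm A$ and $w=\hD^*$ bounds the other term in (\ref{copy}).

In case (ii), the projection of $\epsilon$, $v$ or $v^*$ onto a fixed subspace of dimension at most $j$ has squared norm above $C(j+x)$ with probability at most $e^{-x}$. This is the standard net bound for sub-Gaussian vectors; see \cite{Ver}. Take $x=3jL_n$, and apply a union bound over all $j$ and all sets of $j$ columns. With probability tending to one, all these squared norms are at most $4CjL_n$. The vector $\hD-\hD^*$ lies in the span of at most $k+k^*$ columns. So (\ref{firm}) and the Cauchy--Schwarz inequality give (\ref{copy}).

Step 3 (proof of (i) and (ii)). It suffices to consider subsequences along which $\Pp(\mathcal A_n)$ is bounded away from zero. Condition the copy on its own event $\mathcal A_n^*$. It remains independent of the original sample, and (\ref{copy}) still has probability tending to one.

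On $\mathcal A_n$, both fits have length at least $C_n$, and the right side of (\ref{copy}) is $o(\|\hD\|+\|\hD^*\|)$. Also $u^{*\prime}\epsilon=O_P(1)$ by independence. Hence, on $\mathcal A_n$,
\[
\frac{\|\hD^*\|}{\|\hD\|}\to_P1,\qquad\|u-u^*\|\to_P0,\qquad u'\epsilon-u^{*\prime}\epsilon\to_P0,\qquad\hat\alpha-\alpha\to_P0 .
\]
Put $\sigma_*^2=\sum_iu_i^{*2}\,\mathrm{Var}(\epsilon_i)\geq1/K$. Since $\|u^*\|_\infty\leq1/C_n$, Lyapunov's theorem gives $u^{*\prime}\epsilon/\sigma_*\to_dN(0,1)$.

Write $t_H=u'\epsilon/\|u\circ\hat\epsilon\|$, with $\hat\epsilon=\epsilon-(\hat\alpha-\alpha)y_2$. Let $[\cdot]_T$ clip each coordinate to $[-T,T]$. Then
\[
\|u\circ\hat\epsilon\|\geq\|u\circ[\hat\epsilon]_T\|\geq\|u^*\circ[\epsilon]_T\|-|\hat\alpha-\alpha|\,\|u^*\circ y_2\|-T\|u-u^*\| .
\]
The last two terms are $o_P(1)$ on $\mathcal A_n$, because $\|u^*\circ y_2\|=O_P(1)$. By Chebyshev's inequality and the bounded fourth moments, $\|u^*\circ[\epsilon]_T\|^2\geq\sigma_*^2-C/T^2-o_P(1)$. Letting $T\to\infty$ after $n\to\infty$ proves (\ref{hetsize}).

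Step 4 (proof of (iii)). Let $n$ be even and $\lambda=2\sqrt{\log n}$. Let $X_1$ equal $\sqrt{2/n}$ on the first $n/2$ observations and zero elsewhere. The other instruments are the indicators of the remaining observations. The design is orthonormal and $p\leq n$.

Let $\epsilon_i=v_i$ be symmetric, with absolute value $2\lambda$ with probability $n^{-3/4}$, and absolute value $1$ otherwise. Put $D=B_nX_1$ with $B_n=Cn^{1/4}\log n$. Condition H holds, and $\mathrm{Var}(v_i)\to1$.

With probability tending to one, LASSO selects $X_1$ and the indicators of the large errors in the second half. Each of these indicators has coefficient $\lambda\,\mathrm{sign}(v_i)$. Thus $k/n^{1/4}\to_P1/2$, $\|\hD\|/B_n\to_P1$ and $\|u\|_\infty\to_P0$. Moreover,
\[
u'\epsilon=X_1'\epsilon+2\lambda^2(k-1)/B_n+o_P(1)\to_dN(4/C,1).
\]
The first half of the sample contributes $1+o_P(1)$ to $\|u\circ\hat\epsilon\|^2$, and the second half contributes $O_P(k\lambda^4/B_n^2)=o_P(1)$. Hence $t_H\to_dN(4/C,1)$, which proves the claim. \qed

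\end{document}
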